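# Ordered Edits Give Exact Masks Beyond the Completion Oracle: A Trichotomy for Conservative Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that edits a feasible parent under a mutation budget needs an *exact* mask, one that reaches every feasible design within budget and nothing else. The completion oracle supplies such a mask, but can be NP-hard to evaluate. We show that prescribing an order on the edits can avoid this hardness, and determine when it does. We consider predicates built from a fixed finite constraint language, over any finite alphabet, that includes equality and constants. For every such language, the completion oracle is polynomial if the language has a majority polymorphism and NP-complete otherwise. Our main theorem concerns conservative languages, which also allow an arbitrary list of letters at each position. Assuming P ≠ NP, such a language has a polynomial exact mask if and only if every ordered pair of letters has a *one-sided majority* polymorphism, a strictly weaker condition. When the condition fails, it is NP-hard to approximate the distance from the parent to the nearest other feasible design within any constant factor. This also carries the known Boolean tractability boundary for the nearest-other-solution problem to conservative languages over all finite alphabets. Without conservativity, polymorphisms do not determine whether a polynomial exact mask exists, unless P = NP.

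## 1 Introduction

A directed evolution campaign starts from a sequence that can be built and looks for better ones a limited number of substitutions away. A constructive sampler makes these substitutions one at a time, and a mask tells it which are allowed. A mask that allows too much wastes assays on infeasible designs. A mask that allows too little hides feasible designs from the campaign.

The EvoGFN paper (Anonymous, 2027) studies this tension. Its Theorem 1 shows that a mask is exact if it admits precisely the moves after which a feasible completion within budget still exists. That paper evaluates this *completion oracle* in polynomial time at bounded treewidth. It also shows that one predicate family, a band on a sum of integer weights, has no polynomial exact mask unless P = NP. Two questions remain. Which kinds of constraint have a polynomial exact mask when positions may be coupled arbitrarily? And does such a mask require a polynomial completion oracle?

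Order matters for the second question. Suppose each constraint requires at least one of three sites to be hydrophobic. If a sampler first removes hydrophobic residues, finding the cheapest repair is a covering problem. If it makes all its hydrophobic substitutions first, it never has anything to repair, and it still reaches every feasible design.

This paper turns that observation into a classification. We introduce *staged masks*, which make edits in a prescribed order of levels, and show that all of them are exact (§3.1). For a fixed finite conservative language, we give an algebraic condition under which a staged mask is polynomial. If the condition fails, no exact mask of any form is polynomial unless P = NP (§3.2). We then classify the completion oracle itself, for all finite languages with equality and constants, and find a strictly smaller tractable class (§3.3). The mask condition also governs nearest designs and enumeration for conservative languages (§3.4). A three-letter example shows that no criterion in terms of polymorphisms extends to all non-conservative languages, unless P = NP (§3.5). Full proofs are in Appendices B–E.

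## 2 A staged mask over the construction graph

**Construction graph.** We use the model of Anonymous (2027). Fix a finite alphabet $\mathcal V$ with at least two letters. An *instance* consists of a predicate $\varphi$ on $\mathcal V^L$ with feasible set $F$, a parent $a\in F$, and a budget $B\le L$. For $s\in\mathcal V^L$, put $T(s)=\{p:s_p\ne a_p\}$. The *edits* of $s$ are the pairs $(p,s_p)$ with $p\in T(s)$. The states are the members of $\mathcal B_B(a)=\{s:|T(s)|\le B\}$. The moves available at $s$ are
$$\mathcal A(s)=\{(p,t):p\notin T(s),\ t\ne a_p,\ |T(s)|<B\},$$
and the move $(p,t)$ leads to $s[p\to t]$.

**Masks.** A *mask* selects $M(s)\subseteq\mathcal A(s)$, and a *stop rule* is a set $\sigma$ of sequences. A trajectory starts at $a$ and follows selected moves. It may stop in $\sigma$, and must stop when $M(s)=\emptyset$. The pair $(M,\sigma)$ is *exact* if the set of possible endpoints is $F\cap\mathcal B_B(a)$.

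A *completion* of $s$ is a member of $F$ that agrees with $s$ on $T(s)$. The completion oracle has $C(s)=1$ when $s$ has a completion in $\mathcal B_B(a)$. The mask $M_C$ admits the moves into states with $C=1$.

**Staging the edits.** A *level function* $\lambda$ assigns a positive integer to every possible edit. Let $\lambda(s)$ be the largest level of an edit of $s$, with $\lambda(a)=0$. Define
$$W(s)=\{x: x\text{ is a completion of }s,\ \ \lambda(p,x_p)\ge\lambda(s)\text{ for all }p\in T(x)\setminus T(s)\}.$$
Put $C_\lambda(s)=1$ when $W(s)$ meets $\mathcal B_B(a)$. The *staged mask* is
$$M_\lambda(s)=\{(p,t)\in\mathcal A(s):\lambda(p,t)\ge\lambda(s),\ C_\lambda(s[p\to t])=1\}.$$
A constant level function gives $M_C$.

**Constraint languages.** Throughout, a *language* $\Gamma$ is a fixed finite set of relations on $\mathcal V$ containing equality and every singleton $\{c\}$. Positions can therefore be *tied* together or *pinned* to a letter. The language is *conservative* if it contains every nonempty subset of $\mathcal V$, so that each position can be given a *list* of allowed letters.

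A *$\Gamma$-predicate* is a conjunction of relations from $\Gamma$ applied to tuples of positions. There are no hidden variables: every position can be edited and counts against the budget. We say that $\Gamma$ *has a polynomial exact mask* if one algorithm, given any instance with a $\Gamma$-predicate and a state $s$, evaluates an exact pair $(M,\sigma)$ for that instance at $s$ in polynomial time.

**One-sided majorities.** A *polymorphism* of $\Gamma$ is an operation on $\mathcal V$ that preserves every relation of $\Gamma$ when applied coordinatewise. Polymorphisms include the projections, are closed under composition, and preserve the feasible set of every $\Gamma$-predicate. Under our conventions they satisfy $f(c,\dots,c)=c$. If $\Gamma$ is conservative, they always return one of their arguments.

A *type* is an ordered pair $(c,d)$ of distinct letters, and the edit $(p,t)$ has type $(a_p,t)$. A *one-sided majority for $(c,d)$* is a ternary polymorphism $f$ with
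$$f(c,d,d)=d,\qquad f(c,c,d)=f(c,d,c)=c.\tag{1}$$
A *majority* polymorphism is a single $f$ satisfying (1) for all types.

**Published results used.** The proofs rely on four facts.

- **(F1)** Satisfiability of $\Gamma$-predicates is in P if $\Gamma$ has a majority polymorphism or a semilattice polymorphism, that is, a binary idempotent, commutative and associative one (Jeavons et al., 1997).
- **(F2)** For conservative $\Gamma$, satisfiability is in P if, on every two-element subset of $\mathcal V$, some polymorphism restricts to a semilattice, majority or affine operation (Bulatov, 2016, Theorem 1.1).
- **(F3)** For every constant $\delta\ge1$, it is NP-hard to distinguish $\mathrm{opt}\le k$ from $\mathrm{opt}>\delta k$, with $k$ part of the input. This holds when opt is the minimum size of a hitting set of a set system (Bellare et al., 1993). It also holds when opt is the minimum distance of a binary linear code (Cheng & Wan, 2012; see also Austrin & Khot, 2014).
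- **(F4)** Vertex Cover is NP-complete. So is Exact Cover by 3-Sets when every element lies in exactly three sets (Gonzalez, 1985).

## 3 Results

### 3.1 Exactness under every order of levels

**Theorem 1 (Staged masks).** *For every instance and every level function $\lambda$, the pair $(M_\lambda,F)$ is exact. The trajectories to a design in $F\cap\mathcal B_B(a)$ are precisely the orderings of its edits by nondecreasing level.*

Theorem 1 of Anonymous (2027) is the case of one level. The generalisation is elementary, but it leaves us free to choose $\lambda$ so that $C_\lambda$ is easy to compute.

### 3.2 The conservative languages with a polynomial exact mask

**Theorem 2 (Main theorem).** *Let $\Gamma$ be a conservative language over any finite alphabet.*

*(a) Suppose every type has a one-sided majority. Then $\Gamma$ has a polynomial exact mask. It is a staged mask in which the level of an edit depends only on $\Gamma$ and the edit's type.*

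*(b) Suppose some type has no one-sided majority. Then, for every constant $\gamma\ge1$, it is NP-hard to distinguish instances with a feasible $x\ne a$ within distance $B$ of $a$ from instances with no feasible $x\ne a$ within distance $\gamma B$. In particular, $\Gamma$ has no polynomial exact mask unless $\mathsf P=\mathsf{NP}$.*

The condition is decidable, since there are finitely many ternary operations on $\mathcal V$. The lower bound inspects the mask only at the parent. It therefore also covers masks that remember their trajectory, and masks that may overspend the budget by a constant factor.

### 3.3 Comparison with the completion oracle

**Theorem 3 (The completion oracle).** *Let $\Gamma$ be any finite language with equality and constants, conservative or not. Deciding $C(s)$ for instances with $\Gamma$-predicates is in $\mathsf P$ if $\Gamma$ has a majority polymorphism, and is NP-complete otherwise.*

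The same boundary applies to $M_C$, because $C(s)=1$ exactly when $M_C$ admits the edits of $s$ one after another. Together, Theorems 2 and 3 give Table 1.

**Table 1.** The trichotomy for conservative languages.

| Regime | Polymorphisms | Completion oracle | Polynomial exact mask |
|---|---|---|---|
| I | a majority | in P | $M_C$ |
| II | no majority, but a one-sided majority for every type | NP-complete | a staged mask |
| III | some type has no one-sided majority | NP-complete | none unless P = NP |

All three regimes occur. In the following examples, equality and all lists are included.

*Regime I* contains 2-CNF, which the Boolean majority preserves. The hardness of Distance-SAT for 2-CNF (Bailleux & Marquis, 1999), discussed in Remark 4 of Anonymous (2027), thus disappears when the reference point is feasible.

*Regime II* occurs on every alphabet. Order the letters, for example by hydrophobicity, and fix a letter $h$ other than the least. Allow the constraints $x_p\le x_q$ and $\max(x_p,x_q,x_r)\ge h$. The polymorphism $\max(x,\min(y,z))$ satisfies (1) when $c<d$, and $(x,y,z)\mapsto\max(y,z)$ satisfies it when $c>d$. There is no majority polymorphism: for $b<h$, it would send $(h,b,b),(b,h,b),(b,b,h)$ to $(b,b,b)$.

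*Regime III* contains the Horn clause $x_p\wedge x_q\Rightarrow x_r$, although Horn satisfiability is easy. A one-sided majority for $(1,0)$ would send the satisfying triples $111,010,100$ to $110$.

### 3.4 Nearest designs and enumeration

**Corollary 1.** *Let $\Gamma$ be conservative. If every type has a one-sided majority, then, given an instance:*

1. *a nearest feasible design other than $a$, if there is one, can be found in polynomial time;*
2. *$F\cap\mathcal B_B(a)$ can be listed with polynomial delay in polynomial space;*
3. *$F\cap\mathcal B_B(a)$ can be listed by nondecreasing distance from $a$ with polynomial delay, with no bound on space.*

*Otherwise, unless $\mathsf P=\mathsf{NP}$, none of these is possible, and the distance in item 1 has no polynomial-time constant-factor approximation.*

### 3.5 Beyond conservative languages

**Proposition 1.** *There are non-conservative languages $\Gamma_1\subset\Gamma_2$ on three letters with the same polymorphisms, such that $\Gamma_1$ has a polynomial exact mask and $\Gamma_2$ has none unless $\mathsf P=\mathsf{NP}$.*

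## 4 Discussion

The mask $M_C$ lets a sampler build each design in every possible order. Coverage needs only one order per design. In regime II, this difference separates an NP-hard computation from a polynomial one. For conservative languages, and assuming P ≠ NP, a fixed ranking of substitution types yields a polynomial exact mask whenever any method does.

The results have three limits. First, they classify fixed finite languages on unrestricted constraint graphs. They complement the bounded-treewidth and weighted-band results of Anonymous (2027) and do not contain them. Second, masks for non-conservative languages remain unclassified, and Proposition 1 shows that a finer invariant will be needed. Third, exactness concerns support. It does not guarantee that a trained policy samples in proportion to reward.

## A Related work

### A.1 Masks and completion oracles

The model and the mask $M_C$ come from Anonymous (2027), who identify $M_C$ with the maximally permissive supervisor of Ramadge & Wonham (1987). The proof of Theorem 1 adapts their argument. The idea of proving hardness by evaluating a mask at the parent is from their Proposition 5. Su & Zhang (2026) obtain exact constrained decoding by variable elimination, which also depends on the structure of the constraint graph.

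### A.2 Solutions near a given solution

The closest earlier result is Theorem 4 of Behrisch et al. (2019). They classify the nearest-other-solution problem for all Boolean languages, including those without constants. It is polynomial for bijunctive and bounded implicative hitting-set languages, and hard otherwise. On two letters, the boundary in Corollary 1(1) is theirs. They note that auxiliary variables obstruct the usual algebraic reductions, and use known weak bases of Boolean co-clones to get around this. Lemma 6 addresses the same obstacle over arbitrary finite alphabets.

Creignou et al. (2011) classify Boolean enumeration by weight. Krokhin & Marx (2012) and Bulatov & Marx (2014) study related problems with the distance or solution size as a parameter. Moving monotonically through a Boolean solution space, as in our introductory example, appears in Gopalan et al. (2009).

### A.3 Conservative and minimum-cost constraint satisfaction

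Takhanov (2010) and Uppman (2013) classify conservative minimum-cost problems. DeHaan et al. (2025) and Kozik & Živný (2026) study their approximability. Costs there are not measured from a feasible point, and the boundary differs: Vertex Cover is a hard minimum-cost problem whose language has a majority polymorphism.

We borrow the study of polymorphisms on pairs of letters from Bulatov and Takhanov, and the indicator predicate from Jeavons et al. (1999). Lemma 7 is a standard form of the obstruction to majority that goes back to Baker & Pixley (1975). The best-first enumeration follows Lawler (1972).

### A.4 Position of this work

| Work | Constraints | Problem | Result |
|---|---|---|---|
| Anonymous (2027) | bounded treewidth; weighted bands | exact masks, completion | a tractable class and a hard family |
| Behrisch et al. (2019) | Boolean languages | nearest other solution | classification |
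| Theorem 2, Corollary 1 | conservative languages, any finite alphabet | exact masks, nearest other solution, enumeration | classification |
| Theorem 3 | languages with equality and constants, any finite alphabet | completion | classification |

## B The condition

### B.1 Exactness of staged masks

*Proof of Theorem 1.* Let $x\in F\cap\mathcal B_B(a)$, and list its edits in any order of nondecreasing level. Every prefix of the list gives a state $s$ with $x\in W(s)$. Each move in the list is therefore admitted, and the trajectory may stop at $x$. No other order is admitted, because $M_\lambda$ never lets the level decrease.

It remains to exclude a forced stop outside $F$. Every reachable state $s$ has $C_\lambda(s)=1$. For $s=a$ the witness is $a$, and for other states this is part of the definition of the mask. Suppose $s\notin F$, and take $x\in W(s)\cap\mathcal B_B(a)$. Then $x\ne s$, so $|T(s)|<|T(x)|\le B$. Let $(p,x_p)$ have least level among the edits of $x$ outside $T(s)$. Its level is at least $\lambda(s)$, and $x\in W(s[p\to x_p])$. Hence $M_\lambda(s)\ne\emptyset$. ∎

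### B.2 Least touched sets

Call a set $W$ of sequences *directed* if, for all $x,x'\in W$, some $y\in W$ satisfies $T(y)\subseteq T(x)\cap T(x')$.

**Lemma 1.** *Suppose $W$ is directed and is the solution set of a given $\Gamma$-predicate. Then $L+1$ satisfiability tests for $\Gamma$-predicates decide whether $W$ is empty and, if it is not, compute $\min_{x\in W}|T(x)|$.*

*Proof.* One test decides emptiness. If $W\neq\emptyset$, let $x\in W$ minimise $|T(x)|$. Directedness gives $T(x)\subseteq T(x')$ for all $x'\in W$. So $q\in T(x)$ exactly when pinning $q$ to $a_q$ makes the predicate unsatisfiable. This takes one test for each $q$. ∎

*Proof of the tractable part of Theorem 3.* Let $f$ be a majority polymorphism, and let $x,x'$ be completions of $s$. The design $f(a,x,x')$ is feasible. It agrees with $s$ on $T(s)$, and agrees with $a$ wherever $x$ or $x'$ does. So the set of completions is directed. It is defined by $\varphi$ together with pins, and Lemma 1 and (F1) apply. ∎

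### B.3 Ranking the types

For the rest of Appendix B, $\Gamma$ is conservative. Given a ranking of the types, let $x^{\le j}$ be obtained from $x$ by undoing every edit whose type has rank greater than $j$.

**Lemma 2.** *There is a map from types to positive integer ranks, depending only on $\Gamma$, such that:*

*(i) in every instance with a $\Gamma$-predicate, $x\in F$ implies $x^{\le j}\in F$ for all $j\ge0$;*

*(ii) a one-sided majority for a type is a one-sided majority for every type of the same rank.*

*Proof.* Say that a binary polymorphism $g$ *keeps* the type $(c,d)$ if $g(c,d)=d$. Otherwise $g(c,d)=c$. Let $K(g)$ be the set of types that $g$ keeps. The two projections keep no type and every type, respectively. For binary polymorphisms $g,g'$,
$$K\big(g(x,g'(x,y))\big)=K(g)\cap K(g'),\qquad K\big(g(g'(x,y),y)\big)=K(g)\cup K(g').$$
So the family of sets $K(g)$ is closed under intersection and union.

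Define a preorder by $\tau'\preceq\tau$ if every binary polymorphism that keeps $\tau$ also keeps $\tau'$. The set $\{\tau':\tau'\preceq\tau\}$ is the intersection of all $K(g)$ containing $\tau$, so it belongs to the family. Taking unions, every downward closed set of types belongs to the family.

Number the equivalence classes of $\preceq$ along a linear extension, and let the rank of a type be the number of its class. The types of rank at most $j$ form a downward closed set, which equals $K(g_j)$ for some $g_j$. Then $x^{\le j}=g_j(a,x)\in F$, proving (i).

Condition (1) says that $f(x,y,y)$ keeps $(c,d)$, while $f(x,x,y)$ and $f(x,y,x)$ do not. Types of equal rank are kept by the same binary polymorphisms, which proves (ii). ∎

### B.4 Evaluating the staged mask

A level function *respects the ranking* if an edit of smaller rank always has smaller level. The rank itself is such a function.

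**Lemma 3.** *If every type has a one-sided majority and $\lambda$ respects the ranking, then $W(s)$ is directed for every state $s$.*

*Proof.* The set $W(a)$ contains $a$, so it is directed. Let $s\ne a$, and let $j$ be the largest rank of an edit of $s$. By Lemma 2(ii), one polymorphism $f$ satisfies (1) for all types of rank $j$.

Take $x,x'\in W(s)$. Their edits outside $T(s)$ have level at least $\lambda(s)$, and hence rank at least $j$. By Lemma 2(i), $x^{\le j}$ and $x'^{\le j}$ also belong to $W(s)$. Replacing $x,x'$ by these only shrinks their touched sets. We may therefore assume that all their edits outside $T(s)$ have rank exactly $j$.

Put $b=x^{\le j-1}$. This design is feasible and equals $s^{\le j-1}$. Hence $y=f(b,x,x')$ is feasible. Consider a position $q$.

- If $q\in T(s)$ and its edit has rank below $j$, then $y_q=f(s_q,s_q,s_q)=s_q$.
- If $q\in T(s)$ and its edit has rank $j$, then $y_q=f(a_q,s_q,s_q)=s_q$ by (1).
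- If $q\notin T(s)$, then $y_q=f(a_q,x_q,x'_q)\in\{a_q,x_q,x'_q\}$. An edit of $y$ at $q$ is thus an edit of $x$ or $x'$, and has level at least $\lambda(s)$.

This shows $y\in W(s)$. Finally, suppose one of $x_q,x'_q$ equals $a_q$. Then $q\notin T(s)$, and the other value is either $a_q$ or an edit of rank $j$. Idempotence or (1) gives $y_q=a_q$. So $T(y)\subseteq T(x)\cap T(x')$. ∎

**Lemma 4.** *If every type has a one-sided majority, then satisfiability of $\Gamma$-predicates is in $\mathsf P$.*

*Proof.* Let $f$ be a one-sided majority for $(c,d)$. On $\{c,d\}$, each of $f(x,y,y)$, $f(x,x,y)$ and $f(x,y,x)$ is an idempotent binary operation, and so is a projection or a semilattice operation. If all three are projections, (1) identifies them as $y$, $x$ and $x$. In that case $f$ is a majority on $\{c,d\}$. Every pair therefore meets the hypothesis of (F2). ∎

*Proof of Theorem 2(a).* Let $\lambda$ be the rank. The set $W(s)$ is defined by $\varphi$ and one list per position. The list is $\{s_q\}$ for $q\in T(s)$, and $\{a_q\}\cup\{t\ne a_q:\lambda(q,t)\ge\lambda(s)\}$ otherwise. Lemmas 1, 3 and 4 compute $C_\lambda(s)$ in polynomial time. Trying each available move computes $M_\lambda(s)$, and membership in $F$ is checked directly. Exactness is Theorem 1. ∎

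## C Hardness of exact masks

In this appendix $\Gamma$ is conservative, and some type has no one-sided majority. We name its letters $(0,1)$.

The main difficulty is that the auxiliary positions of a reduction can be edited. If they could change on their own, there would be cheap feasible designs unrelated to the problem being encoded. We first extract a hard relation and then implement it so that this cannot happen.

### C.1 Three possible relations

The *indicator predicate* $\Psi$ has one position for each element of $\mathcal V^3$. For each $k$-ary $\rho\in\Gamma$ and all $r,r',r''\in\rho$, it applies $\rho$ to the positions $(r_i,r'_i,r''_i)$, $i=1,\dots,k$. Its solutions are exactly the tables of the ternary polymorphisms.

Distinguish the positions $u=(0,1,1)$, $z=(0,1,0)$ and $z'=(0,0,1)$. The *pattern* of a solution is its triple of values at $u,z,z'$. Let $Q\subseteq\{0,1\}^3$ be the set of patterns. The three projections give $Q_0=\{000,110,101\}\subseteq Q$. Our hypothesis says that $100\notin Q$.

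**Lemma 5.** *$Q$ is one of $Q_0$, $Q_0\cup\{111\}$ and $Q_0\cup\{011\}$.*

*Proof.* The pattern of $f$ specifies the Boolean operation $(x,y)\mapsto f(0,x,y)$. These operations include both projections. They are closed under composition, because $f(w,f'(w,x,y),f''(w,x,y))$ is a polymorphism whenever $f,f',f''$ are. They exclude $x\wedge y$, whose pattern is $100$.

The pattern $010$ gives $x\wedge\neg y$, which generates $x\wedge\neg(x\wedge\neg y)=x\wedge y$. So $010\notin Q$, and symmetrically $001\notin Q$. The patterns $111$ and $011$ give $x\vee y$ and $x\oplus y$. They cannot both occur, since $(x\vee y)\oplus(x\oplus y)=x\wedge y$. ∎

### C.2 A gadget with a unique resting state

**Lemma 6.** *Some $\Gamma$-predicate $\psi$, with distinguished positions $u,z,z'$, has pattern set $Q$ and exactly one solution of pattern $000$.*

*Proof.* Choose solutions $t^0,t^1,t^2$ of $\Psi$ with patterns $000,110,101$ that minimise $\sum_q|\Lambda_q|$, where $\Lambda_q=\{t^0_q,t^1_q,t^2_q\}$. Let $\psi_0$ be $\Psi$ with the lists $\Lambda_q$ added. Its pattern set is still $Q$: for every ternary polymorphism $f$, the sequence $f(t^0,t^1,t^2)$ solves $\psi_0$ and has the pattern of $f$. Minimality gives the following property.

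> (∗) Any three solutions of $\psi_0$ with patterns $000,110,101$ together use every letter of $\Lambda_q$, at every position $q$.

Call $q$ *loose* if some solution $t$ of $\psi_0$ with pattern $000$ has $t_q\ne t^0_q$. Suppose $q$ is loose, and put $\alpha=t^1_q$ and $\beta=t^2_q$. Applying (∗) to $t,t^1,t^2$ gives $t^0_q\in\{\alpha,\beta\}$. Hence $\Lambda_q=\{\alpha,\beta\}=\{t_q,t^0_q\}$ and $\alpha\ne\beta$. In particular, there are solutions $t^\alpha,t^\beta$ of pattern $000$ with values $\alpha,\beta$ at $q$. Moreover,
$$\text{pattern }110\text{ forces }\alpha\text{ at }q,\qquad\text{pattern }101\text{ forces }\beta\text{ at }q.\tag{2}$$
Indeed, a solution of pattern $110$ with value $\beta$ would violate (∗) together with $t^\beta$ and $t^2$. The second assertion is symmetric.

*Case 1: $Q\ne Q_0$.* By Lemma 5, some polymorphism $h$ has $h(0,1,0)=h(0,0,1)=1$. If $q$ is loose, the solutions
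$$h(t^0,t^2,t^\alpha)\quad\text{and}\quad h(t^0,t^\beta,t^1)$$
have patterns $101$ and $110$. Both have the value $h(t^0_q,\beta,\alpha)$ at $q$, contradicting (2). So no position is loose, and $\psi=\psi_0$ works.

*Case 2: $Q=Q_0$.* Choose solutions $y^1,y^2$ of $\psi_0$ with patterns $110,101$ at minimum Hamming distance from each other. Let $\theta$ be $\psi_0$ with the lists $\{y^1_r,y^2_r\}$ added at every position $r$. Every solution of $\theta$ has $u=1$, so its pattern is $110$ or $101$. A solution of pattern $110$ other than $y^1$ would be closer to $y^2$, and symmetrically for $101$. Thus $y^1,y^2$ are the only solutions of $\theta$.

Form $\psi$ from $\psi_0$ by adding a fresh copy of $\theta$ for each loose $q$. Tie position $q$ of the copy to the original $q$. If $t^0_q=\beta$, also tie the copy's $z$ to the original $z$. If $t^0_q=\alpha$, tie the two positions $z'$ instead. By (2), the copy imposes, respectively,
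$$(x_z,x_q)\in\{(1,\alpha),(0,\beta)\}\qquad\text{or}\qquad(x_{z'},x_q)\in\{(0,\alpha),(1,\beta)\}.$$
Each of $t^0,t^1,t^2$ satisfies the imposed condition, so $\psi$ has pattern set $Q_0$.

In a solution of $\psi$ with pattern $000$, these conditions force every loose $q$ to $t^0_q$. The other positions of $\psi_0$ agree with $t^0$ because they are not loose. Each copy of $\theta$ is determined by its value at $q$. So that solution is unique. ∎

### C.3 The reduction

*Proof of Theorem 2(b).* We build a predicate with *main* positions, each having the list $\{0,1\}$. To impose $Q$ on three main positions, we tie them to the distinguished positions of a fresh copy of $\psi$. The parent is $0$ on all main positions, and is the solution of pattern $000$ on every copy. By Lemma 6, it is the only solution in which all main positions are $0$.

We reduce from (F3) with $\delta=2\gamma$. Let $n$ be the size of the ground set or the length of the code, and assume $1\le k\le n$. In both cases the main positions include $v_1,\dots,v_n$.

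*Case 1: $Q=Q_0\cup\{011\}$.* Here $Q(u,z,z')$ says $u=z\oplus z'$. Take a parity-check matrix for the given code. For each check $v_{i_1}\oplus\dots\oplus v_{i_\ell}=0$, add main positions $c_0,\dots,c_\ell$. Pin $c_0$ and $c_\ell$ to $0$, and impose $Q(c_{j-1},v_{i_j},c_j)$ for $1\le j\le\ell$. The vectors $v$ occurring in solutions are exactly the codewords. The zero codeword forces all main positions to $0$. So the vectors $v$ occurring in solutions other than $a$ are exactly the nonzero codewords.

*Case 2: $Q=Q_0$ or $Q=Q_0\cup\{111\}$.* Every triple in $Q$ satisfies $u=z\vee z'$, and $Q$ contains every Boolean triple with $u=z+z'$ over the integers. Take a system of nonempty subsets of $\{1,\dots,n\}$. Add main positions $r$ and $\bar v_1,\dots,\bar v_n$, and impose $Q(r,v_i,\bar v_i)$ for each $i$. For each set $\{i_1,\dots,i_\ell\}$, put $c_0=r$ and add fresh main positions $c_j,w_j,\bar w_j$ for $1\le j\le\ell$. Pin $c_\ell$ to $0$, and impose
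$$Q(c_{j-1},w_j,c_j),\qquad Q(v_{i_j},w_j,\bar w_j)\qquad(1\le j\le\ell).$$

If $r=0$, all main positions are $0$ and the solution is $a$. If $r=1$, each set has an index $j$ with $c_{j-1}=1$ and $c_j=0$. Then $w_j=1$, so $v_{i_j}=1$. Thus $v$ indicates a hitting set.

Conversely, let $v$ indicate a hitting set. Put $r=1$ and $\bar v_i=1-v_i$. In each set choose $j^*$ with $v_{i_{j^*}}=1$. Let $c_j=1$ exactly for $j<j^*$, let $w_j=1$ exactly for $j=j^*$, and put $\bar w_j=v_{i_j}-w_j$. All constraints hold. So the vectors $v$ occurring in solutions other than $a$ are exactly the indicators of hitting sets.

*Distances.* In either case, let $N$ be the number of positions built so far. Tie $N$ new positions, with parent value $0$, to each $v_i$. Put $B=N(k+1)\le L$. A solution in which $v$ has weight $\omega$ is at distance between $N\omega$ and $N\omega+N$ from $a$. If $\mathrm{opt}\le k$, some solution other than $a$ is within distance $B$. If $\mathrm{opt}>2\gamma k$, every such solution is at distance greater than $2\gamma kN\ge\gamma B$. The construction takes polynomial time, since $\psi$ is fixed.

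*Masks.* A trajectory that leaves $a$ eventually stops, and never returns to $a$. For any exact pair, therefore, $M(a)\ne\emptyset$ exactly when $F\cap\mathcal B_B(a)\ne\{a\}$. One evaluation of $M$ distinguishes the two cases. ∎

## D Hardness of the completion oracle

Here $\Gamma$ contains equality and constants and has no majority polymorphism. No lists are used.

### D.1 An obstruction to majority

**Lemma 7.** *There is a $\Gamma$-predicate $\pi$ whose projection $P$ onto three distinguished positions has the following property. For some $e=(e_0,e_1,e_2)\notin P$, each set $D_i=\{b:e[i\to b]\in P\}$, $i=0,1,2$, is nonempty.*

*Proof.* Consider the positions of the indicator predicate $\Psi$ of the three kinds $(d,c,c)$, $(c,d,c)$ and $(c,c,d)$, with $c\ne d$. Pinning each to its repeated letter makes $\Psi$ unsatisfiable. Choose an inclusion-minimal set $J$ of these pins that still does so.

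Each projection satisfies all pins of two of the three kinds. Hence $J$ contains a pin of every kind, and $|J|\ge3$. Select three pins of $J$, and let $e$ be their values. Let $\pi$ be $\Psi$ with the other pins of $J$, and distinguish the three selected positions. Unsatisfiability gives $e\notin P$, and minimality gives $D_i\ne\emptyset$. ∎

Note that $e_i\notin D_i$. Fix $b_i\in D_i$ for each $i$, choosing them so that $(b_0,b_1,e_2)\in P$ if this is possible.

### D.2 The reduction

*Proof of the hard part of Theorem 3.* A completion within budget is a certificate, so the problem is in NP. For hardness we construct a predicate, a feasible parent $a$, and a state $s$.

*Links.* We will use positions of *sort* $0$, $1$ or $2$, where a position of sort $i$ has parent value $e_i$. Let $y,y'$ have distinct sorts $i,j$, and let $l$ be the third index. To *link* them, add a fresh copy of $\pi$ and tie its distinguished positions $i,j$ to $y,y'$. On this copy the parent is a solution projecting to $e[l\to b_l]$. The state $s$ edits distinguished position $l$ to $e_l$. These are the only edits of $s$.

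In a completion of $s$, a link permits exactly the pairs of values $(c,c')$ with $e[i\to c,\,j\to c']\in P$. In particular:

- at least one end is edited;
- if only the end of sort $i$ is edited, its value lies in $D_i$;
- the pairs $(b_i,e_j)$ and $(e_i,b_j)$ are permitted.

*Variables.* Represent a Boolean variable $X$ by six positions $y^X_0,\dots,y^X_5$, linked in a cycle, where $y^X_r$ has sort $r\bmod3$. Every completion edits at least three of them. If it edits exactly three, they are either the even or the odd ones, and each edited value lies in the set $D_i$ of its sort. We call $X$ *true* in the even case and *false* in the odd case. Both cases can be realised using only the letters $b_i$ at edited positions. Call a completion *tight* if it edits exactly three positions of every cycle.

*Case 1: $(b_0,b_1,e_2)\in P$.* We reduce from Vertex Cover with bound $k$. Use one variable per vertex. For each edge $XY$, link $y^X_0$, of sort $0$, to $y^Y_4$, of sort $1$. In a tight completion the true variables form a vertex cover. Conversely, every vertex cover gives a tight completion, since these links also permit $(b_0,b_1)$.

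*Case 2: no triple of $D_0\times D_1\times\{e_2\}$ lies in $P$.* We reduce from the exact cover problem in (F4), with $3k$ elements. Any cover by at most $k$ sets is exact. Use one variable per set. For an element lying in the sets $X,Y,Z$, add a position $u$ with parent value $b_0$. Using two fresh copies of $\pi$, ties and one pin, impose
$$P(u,\,y^X_1,\,e_2),\qquad P(u,\,y^Y_4,\,y^Z_2).$$
On both copies the parent is a solution projecting to $(b_0,e_1,e_2)$.

Suppose $X$ is false in a tight completion. Then $y^X_1$ has a value in $D_1$, so the first constraint forces the value of $u$ outside $D_0$. The second constraint then requires $Y$ or $Z$ to be true. Thus the true variables form a cover.

Conversely, an exact cover gives a tight completion. Use the letters $b_i$ on the cycles. If $X$ is true, put $u=b_0$, so that both triples equal $(b_0,e_1,e_2)$. If $X$ is false, put $u=e_0$. The first triple is then $(e_0,b_1,e_2)$, and the second is $(e_0,b_1,e_2)$ or $(e_0,e_1,b_2)$.

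*The budget.* In both cases, the input is a yes-instance exactly when some tight completion has at most $k$ true variables. Let $n\ge1$ be the number of variables, and let $N$ be one more than the number of positions built so far. Put $N'=(k+1)N$. Tie $N'$ new positions to every cycle position, and $N$ further positions to every $y^X_0$. New positions inherit their parent values through the ties. Set
$$B=(3n+1)N'-1=3nN'+kN+(N-1).$$
Then $|T(s)|\le B\le L$.

A tight completion with at most $k$ true variables has at most $B$ edits. A completion that is not tight has at least $(3n+1)N'$ edits. So does a tight completion with more than $k$ true variables. Hence $C(s)=1$ exactly for yes-instances. ∎

## E Extended results

### E.1 Nearest designs and enumeration

*Proof of Corollary 1.* The negative statements follow from Theorem 2(b). An enumeration would decide whether $F\cap\mathcal B_B(a)\ne\{a\}$ by its second output or its termination.

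For the positive statements, number the positions $1,\dots,L$ and use the level function
$$\lambda(p,t)=L\cdot\mathrm{rank}(a_p,t)+p.$$
It respects the ranking. As in the proof of Theorem 2(a), we can compute $M_\lambda(s)$ and $\kappa(s)=\min_{x\in W(s)}|T(x)|$ in polynomial time for every reachable $s$.

Edits at different positions now have different levels. The reachable states therefore form a tree of depth at most $L$. By Theorem 1, its feasible nodes are $F\cap\mathcal B_B(a)$, and every leaf is feasible. Depth-first search, printing each feasible node when it is first visited, proves item 2.

The feasible nodes in the subtree at $s$ are $W(s)\cap\mathcal B_B(a)$. So $\kappa$ does not decrease along an edge. It equals $|T(s)|$ if $s$ is feasible, and otherwise some child of $s$ has the same value of $\kappa$.

Maintain a priority queue, initially containing $a$. Repeatedly remove a node of least $\kappa$, breaking ties in favour of greater depth. Print it if it is feasible, and insert its children. The outputs come in nondecreasing distance. After an infeasible node is removed, the next node has the same key and greater depth, so at most $L+1$ removals lead to the next output. The queue holds at most $|\mathcal V|^L$ nodes, so each queue operation takes polynomial time. This proves item 3. Its second output, with $B=L$, gives item 1. ∎

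### E.2 Equal polymorphisms, different mask complexity

*Proof of Proposition 1.* Let $\mathcal V=\{0,1,2\}$. Let $\Gamma_1$ consist of equality, the singletons, and
$$G=\{(0,0),(1,1),(2,1)\},\qquad I=\{(x,y):x=2\Rightarrow y=2\},$$
$$O=\{(x,w,w')\in\mathcal V\times\{0,1\}^2:\ x=2\Rightarrow(w=1\text{ or }w'=1)\}.$$
Let $\Gamma_2$ also contain
$$O'=\{(x,y,y')\in\mathcal V^3:\ x=2\Rightarrow(y\ne0\text{ or }y'\ne0)\}.$$
Since $O'(x,y,y')$ is equivalent to $\exists w,w'\,[G(y,w)\wedge G(y',w')\wedge O(x,w,w')]$, the two languages have the same polymorphisms.

*The language $\Gamma_1$ has a polynomial exact mask.* Define $c\sqcup c=c$, and $c\sqcup d=1$ for $c\ne d$. This semilattice operation preserves $\Gamma_1$, so satisfiability is in P by (F1). The median for the order $0<1<2$ preserves every relation of $\Gamma_1$ other than $O$.

Call the second and third arguments of an $O$-constraint its *slots*. Let $U$ be the set of positions that occur in a slot and have parent value $0$. Give edits at $U$ level $1$ and all other edits level $2$. The set $W(s)$ is defined by pinning $T(s)$ to the values of $s$ and, when $\lambda(s)=2$, pinning all of $U$ to the values of $s$. By Lemma 1 and Theorem 1, it suffices to show that $W(s)$ is directed for $s\ne a$.

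Take $x,x'\in W(s)$, and let $m$ be the coordinatewise median of $a,x,x'$. Then $m$ satisfies the pins and all constraints other than possibly the $O$-constraints. It has values in $\{0,1\}$ in all slots, and $T(m)\subseteq T(x)\cap T(x')$.

- Suppose $\lambda(s)=1$. Put $y=a\sqcup m$, so that $T(y)\subseteq T(m)$. On $T(s)\subseteq U$ we have $a_p=0$ and $m_p=s_p=1$, so $y_p=s_p$. The constraints other than $O$ hold for $y$ because they hold for $a$ and $m$. If $y$ has $2$ as the first argument of an $O$-constraint, then so does $a$. Then $a$ has $1$ in a slot, and so does $y$. Hence $y\in W(s)$.
- Suppose $\lambda(s)=2$. In every slot, $m$ equals $\max(x,x')$: either the parent value is $1$, or the position is in $U$ and $x,x'$ agree there. If $m$ has $2$ as the first argument of an $O$-constraint, then so does $x$ or $x'$. That design has $1$ in a slot, and so does $m$. Hence $m\in W(s)$.

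*The language $\Gamma_2$ has none unless $\mathsf P=\mathsf{NP}$.* Given a graph on $n$ vertices and $k\le n$, use one position $x_v$ per vertex and one further position $x_*$. Impose $I(x_v,x_*)$ for each vertex and $O'(x_*,x_v,x_w)$ for each edge $vw$. Take the all-zero parent and $B=k+1$.

Suppose there is a vertex cover of size at most $k$. Writing $2$ at $x_*$ and on the cover gives a feasible design within budget, all of whose edits write $2$. An exact mask must then admit a move writing $2$ at the parent.

Conversely, if an exact mask admits such a move, some feasible design within budget contains a $2$. In that design $x_*=2$, so its nonzero vertex positions form a cover of size at most $k$. Evaluating the mask at the parent therefore decides Vertex Cover. ∎
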